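\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,float,hyperref}
\usepackage[skip=8pt plus1pt]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\QEDA}{\hfill$\square$}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

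\title{Concentration of Information for Convex Summands\\ via Epigraph Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fluctuations of the individual terms of a composite log-concave distribution $\nu\propto\exp(-f_1-\dots-f_n)$ on $\R^d$. The sum of the terms has variance at most $d$. A single term can have any variance, because a linear function can be passed from one term to another. We show that this is the only obstruction. Once their mean gradients are removed, the centered terms have a joint moment generating function bounded by that of independent centered Gamma variables, whose shapes add up to at most $d$. The bound is sharp and needs no smoothness, symmetry, or Lipschitz assumption. For $n=1$ it is the optimal concentration of information of Fradelizi, Madiman and Wang. The proof applies the recent centered logarithmic Brunn--Minkowski inequality to an $n$-fold epigraph lifting.

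As a consequence, two log-concave distributions with the same mean, whose potentials have Hessians within a factor $1\pm\varepsilon$, are within $\varepsilon^2d$ in Kullback--Leibler divergence. We also remove the Lipschitz constants from the Poincar\'e bound for the double lifting of Dang and Liang, once the mean gradients are removed. Under the same normalization, the product slice sampler has relaxation time $\mathcal O(\min\{d+n,d^2\})$.

{\bf Key words.} Log-concave distributions, varentropy, epigraph lifting, logarithmic Brunn--Minkowski inequality, composite sampling, slice sampler.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how the varentropy of a log-concave distribution is shared among the convex terms of its potential.

\textbf{Problem formulation.} Let $f,h:\R^d\to\R$ be convex and let $X\sim\nu\propto\exp(-f-h)$. To sample from $\nu$ with separate oracles for $f$ and $h$, Dang and Liang \cite{DL} run the proximal sampler \cite{LST} on the double epigraph lifting
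\begin{equation}\label{eq:double}
\tilde\pi(x,s,t)\ \propto\ e^{-bt}\,\one\{h(x)\le as,\ f(x)+as\le bt\},\qquad a,b>0 .
\end{equation}
Under $\tilde\pi$, the two new coordinates are $S=(h(X)+E_1)/a$ and $T=(f(X)+h(X)+E_1+E_2)/b$, where $E_1,E_2$ are independent $\mathrm{Exp}(1)$ variables. Their variances enter the mixing time, and the known bounds on them are of different kinds. For $T$, the varentropy inequality \cite{Ngu,Wang,FMW} gives
\begin{equation}\label{eq:varentropy}
\Var\big(f(X)+h(X)\big)\le d
\end{equation}
for all convex $f$ and $h$. For $S$, the analysis in \cite[Theorem~5.1 and Lemma~D.1]{DL} needs $h$ to be $L_h$-Lipschitz and $a^2\ge C_0L_h^2\log(d+1)$. This suggests the following question.

\begin{center}
\emph{Does each convex summand of a potential satisfy its own varentropy inequality?}
\end{center}

Read literally, the answer is no. Replacing $(f,h)$ by $(f-\inner{v}{\cdot},\,h+\inner{v}{\cdot})$ leaves $\nu$ unchanged and makes $\Var(h(X))$ as large as we like. The question is whether anything else can go wrong.

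\textbf{Balanced summands.} More generally, let $X\sim\nu\propto\exp(-\sum_{i=1}^nf_i)$ with each $f_i$ convex, and let $m=\E X$. Define
\begin{equation}\label{eq:shares}
\xi_i=\E\nabla f_i(X),\qquad d_i=\E\inner{X-m}{\nabla f_i(X)},\qquad
\hat f_i(x)=f_i(x)-\E f_i(X)-\inner{\xi_i}{x-m}.
\end{equation}
We call $d_i$ the \emph{share} of $f_i$. Shares are nonnegative and add up to $d$. For quadratics $f_i(x)=x^\top A_ix/2$ with $A=\sum_iA_i$, the share is the leverage score $\mathrm{tr}(A_iA^{-1})$. We call the splitting \emph{balanced} if every $\xi_i$ is zero. Since $\sum_i\xi_i=0$, replacing each $f_i$ by $f_i-\inner{\xi_i}{\cdot}$ balances the splitting without changing $\nu$.

Balancing alone gives $0\le\hat f_i+d_i\le\sum_j\hat f_j+d$ (see Lemma~\ref{lem:shares}). Together with \eqref{eq:varentropy}, this yields only $\Var(\hat f_i(X))\le d^2+d$.

\textbf{Contributions.} We show that the correct bound is $d_i$, and that it extends to all exponential moments.

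\emph{Concentration of the summands.} Theorem~\ref{thm:main} states that for all $\lambda_1,\dots,\lambda_n<1$,
\begin{equation}\label{eq:intro}
\E\exp\Big(\sum_{i=1}^n\lambda_i\hat f_i(X)\Big)\le\prod_{i=1}^n\Big(\frac{e^{-\lambda_i}}{1-\lambda_i}\Big)^{d_i}.
\end{equation}
The right-hand side is the moment generating function of independent centered Gamma variables with shapes $d_1,\dots,d_n$, and equality can occur. In particular, every balanced pair satisfies
\[
\Var(f(X))+\Var(h(X))\le d .
\]

\emph{Comparison of log-concave distributions.} Suppose $\nu\propto e^{-V}$ and $\mu\propto e^{-W}$ have the same mean and $(1-\varepsilon)\nabla^2V\preceq\nabla^2W\preceq(1+\varepsilon)\nabla^2V$, where $0<\varepsilon\le1/2$. Theorem~\ref{thm:compare} gives $\KL(\nu\|\mu)\le\varepsilon^2d$. This is the order of the Gaussian case, although the Hessians may vary arbitrarily in space.

\emph{Lifted samplers.} For a balanced pair, Theorem~\ref{thm:PI} gives the Poincar\'e bound of \cite{DL} for all $a,b>0$ and with no Lipschitz assumption. Theorem~\ref{thm:slice} treats Gibbs sampling on the $n$-fold lifting, known as the product slice sampler. For balanced splittings, its relaxation time is $\mathcal O(\min\{d+n,d^2\})$. This is the optimal order when $n=\mathcal O(d)$, and it stays bounded as $n\to\infty$. Both theorems count iterations with exact conditional draws, and we make no claim about oracle complexity.

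\textbf{Comparison to existing works.}
Bobkov and Madiman \cite{BM} showed that the full potential concentrates at scale $\sqrt d$. The sharp bound \eqref{eq:varentropy} is due to Nguyen \cite{Ngu} and Wang \cite{Wang}. The case $n=1$ of \eqref{eq:intro} is due to Fradelizi, Madiman and Wang \cite{FMW}. In that case one can integrate the variance bound along the family $e^{-\beta V}$. For $n\ge2$ this argument fails, since changing the weight of one summand destroys the balance and changes the shares.

\underline{Logarithmic Brunn--Minkowski theory:} the logarithmic Brunn--Minkowski inequality was conjectured in \cite{BLYZ}. It was recently proved for symmetric bodies by OpenAI \cite{OAI} and for centered bodies by Liu, Sun and Xiong \cite{LSX}. The latter preprint is the one deep input to \eqref{eq:intro}, and we use it as a black box (Theorem~\ref{thm:logBM}). Both proofs pass through variance bounds for special summands built from powers of linear forms, in \cite{LSX} after projecting out linear functions. These are the closest precursors of our variance bound.

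When the $f_i$ are norms, \eqref{eq:intro} is a functional (B)-inequality, and the link between such inequalities and the symmetric conjecture is known \cite{Sar,CR}. A vanishing mean gradient already appears as a hypothesis in the Gaussian (B)-theorem \cite{CFM}; see \cite{Amm} for a Gaussian version with optimized translations. Recent refinements of the Brascamp--Lieb inequality are given in \cite{Kol,CLR}. To our knowledge, neither \eqref{eq:intro} nor its variance form has been stated for general convex summands.

\underline{Lifting and slice sampling:} the single lifting was used for log-concave sampling by Kook and Vempala \cite{KV}. Slice samplers with one auxiliary variable per factor go back to \cite{ES,DWW}. For one factor, Natarovskii, Rudolf and Sprungk \cite{NRS} show that the spectral gap depends only on the volumes of the level sets, and that it is at least $1/(d+1)$ for rotation invariant log-concave targets. For several factors, the results we know \cite{RR,MT} give geometric or uniform ergodicity under additional conditions, without a general bound polynomial in $d$.

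\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:main} proves \eqref{eq:intro}. Section~\ref{sec:compare} derives the comparison theorem, and Section~\ref{sec:sampling} treats the lifted samplers. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{appen} contains the integrability and approximation arguments.

\section{Notation and Definitions}\label{sec:prelim}

The Euclidean and operator norms are $\|\cdot\|$ and $\opnorm{\cdot}$. Inequalities between vectors hold coordinatewise. Gradients of convex functions are defined almost everywhere. We write $\Sigma=\Cov(\nu)$.

\textbf{Gamma exponent.} For $\lambda<1$, let $\Lambda(\lambda)=-\lambda-\log(1-\lambda)\ge0$. We have $\Lambda(\lambda)\le\lambda^2/(2(1-|\lambda|))$ for $|\lambda|<1$. In particular, $\Lambda(\lambda)\le\lambda^2$ for $|\lambda|\le1/2$.

\textbf{Divergences.} We use $\KL(\nu\|\mu)=\E_\nu\log\frac{\D\nu}{\D\mu}$ and $\mathcal R_2(\nu\|\mu)=\log\E_\nu\frac{\D\nu}{\D\mu}=\log(1+\chi^2(\nu\|\mu))$.

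\textbf{Poincar\'e inequality.} $\CPI(\mu)$ is the least constant such that $\Var_\mu(u)\le\CPI(\mu)\E_\mu\|\nabla u\|^2$ for all smooth $u$. Let $\psi_N\ge1$ be the least constant such that $\CPI(\mu)\le\psi_N\opnorm{\Cov(\mu)}$ for all log-concave $\mu$ on $\R^N$. Klartag \cite{Kla} proved $\psi_N=\mathcal O(\log(N+1))$, and the recent proof of the KLS conjecture presented in \cite{BKL} gives $\psi_N=\mathcal O(1)$. The abstract and introduction use the latter bound. We keep $\psi_N$ explicit below.

\textbf{Log-concave distributions.} Marginals and convolutions of log-concave densities are log-concave, and an integrable log-concave function decays at least exponentially. We also use three standard facts about a log-concave distribution $\mu$ on $\R^N$.
\begin{itemize}
\item[(F1)] If $\mu$ is isotropic, every half-space containing a point $y$ has measure at least $1/e-\|y\|$ \cite[Section~5]{LV}.
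\item[(F2)] Suppose $\CPI(\mu)\le P$, $0<\delta\le\sqrt P$ and $\mu(B)\le1/2$. Then the open $\delta$-neighborhood $B^\delta$ satisfies $\mu(B^\delta\setminus B)\ge c\,\delta P^{-1/2}\mu(B)$ for a universal $c>0$. This is the Buser--Ledoux inequality \cite{Led}.
\item[(F3)] Suppose $\mu$ has a smooth positive density $p$, and let $\mathcal Lu=p^{-1}\nabla\cdot(p\nabla u)$. Then $\sum_{i,j}\E_\mu(\partial_{ij}u)^2\le\E_\mu(\mathcal Lu)^2$ for $u\in C_c^\infty$, and these functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2(\mu)$; see \cite{CFM,BK}.
\end{itemize}

\textbf{Centered bodies.} A convex body $A$ is \emph{centered} if its centroid is the origin. Its support function is $h_A$.

\begin{theorem}[{\cite[Theorem~1.1]{LSX}}]\label{thm:logBM}
Let $A,B\subset\R^N$ be centered convex bodies and let $t\in[0,1]$. Then
\[
\vol\big\{w:\ \inner{w}{v}\le h_A(v)^{1-t}h_B(v)^t\text{ for all unit vectors }v\big\}\ \ge\ \vol(A)^{1-t}\vol(B)^t .
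\]
\end{theorem}

\section{Concentration of Convex Summands}\label{sec:main}

We allow a convex constraint. Sections~\ref{sec:main} and~\ref{sec:compare} use the following conditions:
\begin{itemize}
\item[(A1)] $K\subseteq\R^d$ is nonempty, open and convex, and $f_1,\dots,f_n:K\to\R$ are convex;
\item[(A2)] $V=\sum_if_i$ satisfies $Z=\int_Ke^{-V}<\infty$, and $X\sim\nu=Z^{-1}e^{-V}\one_K$.
\end{itemize}
The quantities $\xi_i$, $d_i$ and $\hat f_i$ are defined by \eqref{eq:shares}. Our main result is stated next and proved in Subsection~\ref{subsec:proofmain}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2). Then $d_i\ge0$, $\sum_id_i\le d$, and the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(exponential moments)} For all $\lambda_1,\dots,\lambda_n<1$,
\begin{equation}\label{eq:main}
\log\E\exp\Big(\sum_i\lambda_i\hat f_i(X)\Big)\le\sum_id_i\Lambda(\lambda_i).
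\end{equation}
\item \textbf{(covariance)} $\Cov\big(\hat f_1(X),\dots,\hat f_n(X)\big)\preceq\diag(d_1,\dots,d_n)$.
\item \textbf{(tails)} For $c\in\R^n$, $v=\sum_ic_i^2d_i$ and $r>0$,
\[
\Pr\Big(\Big|\sum_ic_i\hat f_i(X)\Big|>\sqrt{2vr}+\|c\|_\infty r\Big)\le2e^{-r}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
Partition $\{1,\dots,d\}$ into sets $I_1,\dots,I_n$, and let $f_i(x)=\sum_{j\in I_i}|x_j|$ on $\R^d$. Then $\xi_i=0$, $d_i=|I_i|$, and the $f_i(X)$ are independent Gamma variables with shapes $d_i$. Hence (a) and (b) hold with equality, for every choice of integer shares with sum $d$.
\end{remark}

The elementary properties of the shares are collected in a lemma, which is proved in Appendix~\ref{appen:shares}.

\begin{lemma}\label{lem:shares}
Assume (A1)--(A2). Then $f_i(X)$, $\nabla f_i(X)$ and $\inner{X}{\nabla f_i(X)}$ are integrable. Moreover, $d_i\ge0$, $\sum_id_i\le d$, and $\hat f_i\ge-d_i$ on $K$. If $K=\R^d$, then $\sum_id_i=d$ and $\sum_i\xi_i=0$.
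\end{lemma}

\subsection{Centered bodies from lifted distributions}

A lifted distribution is an exponential tilt of Lebesgue measure on an unbounded convex set, whereas Theorem~\ref{thm:logBM} concerns volumes of centered bodies. We pass from one to the other by conditioning many copies on their sum. For a closed convex set $C\subseteq\R^N$ and $k\ge2$, let
\[
P_k(C)=\{(w_1,\dots,w_k)\in C^k:\ w_1+\dots+w_k=0\}.
\]
We regard $P_k(C)$ as a subset of $\R^{N(k-1)}$ through the coordinates $w_1,\dots,w_{k-1}$.

\begin{lemma}\label{lem:copies}
Let $C\subseteq\R^N$ be closed and convex with $0$ in its interior. Suppose $z=\int_Ce^{-\inner{\theta}{w}}\D w$ is finite for some $\theta\in\R^N$, and let $p=z^{-1}e^{-\inner{\theta}{\cdot}}\one_C$. Then $P_k(C)$ is a centered convex body, and
\[
\limsup_{k\to\infty}\frac1k\log\vol(P_k(C))\le\log z .
\]
If $p$ has mean zero, then the limit exists and equals $\log z$.
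\end{lemma}

\begin{proof}
For $r>0$, the convex set $\{w\in C:\inner{\theta}{w}\le r\}$ has nonempty interior and finite volume, so it is bounded. Hence $\inner{\theta}{\cdot}\ge-M$ on $C$ for some $M>0$, and $p$ is bounded. On $P_k(C)$ we have $\inner{\theta}{w_j}\le(k-1)M$ for every $j$, so $P_k(C)$ is compact. It also contains a neighborhood of $0$. Its centroid is invariant under permutations of $w_1,\dots,w_k$, so it has the form $(w,\dots,w)$ with $kw=0$.

On $P_k(C)$, the product $p(w_1)\cdots p(w_k)$ equals $z^{-k}$. Therefore the $k$-fold convolution of $p$, which is continuous, satisfies
\[
p^{*k}(0)=z^{-k}\vol(P_k(C)).
\]
The upper bound follows from $p^{*k}(0)\le\|p\|_\infty$. If $p$ has mean zero, then $k^{N/2}p^{*k}(0)$ has a positive limit, by the local limit theorem for bounded densities with finite covariance \cite[Theorem~19.1]{BR}.
\end{proof}

The next lemma is the only place where Theorem~\ref{thm:logBM} is used. Its point is that each constraint may have its own parameter $\beta_i$. If all $\beta_i$ were equal, the classical Brunn--Minkowski inequality would suffice. A closely related concavity of partition functions minimized over tilts is a step in the proof in \cite{LSX}.

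\begin{lemma}\label{lem:interp}
Let $A_i,B_i,C_i\subseteq\R^N$, $1\le i\le n$, be closed convex sets with $0$ in their interiors. Suppose that for some $t\in[0,1]$ and $\beta_1,\dots,\beta_n>0$,
\begin{equation}\label{eq:Ci}
C_i=\beta_i^{-t}\big((1-t)A_i+t\beta_iB_i\big).
\end{equation}
Let $A=\bigcap_iA_i$, $B=\bigcap_iB_i$ and $C=\bigcap_iC_i$. Let $z_A,z_B,z_C$ be finite integrals over these sets as in Lemma~\ref{lem:copies}, each with its own vector $\theta$. If the densities on $A$ and $B$ have mean zero, then $z_C\ge z_A^{1-t}z_B^t$.
\end{lemma}

\begin{proof}
Let $h$ and $h'$ be the support functions of the centered bodies $P_k(A)$ and $P_k(B)$. For every $i$, the arithmetic--geometric mean inequality gives
\[
h^{1-t}(h')^t=\beta_i^{-t}h^{1-t}(\beta_ih')^t\le\beta_i^{-t}\big((1-t)h+t\beta_ih'\big).
\]
Thus the set that Theorem~\ref{thm:logBM} builds from $P_k(A)$ and $P_k(B)$ lies in
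\[
\beta_i^{-t}\big((1-t)P_k(A)+t\beta_iP_k(B)\big)\subseteq P_k(C_i).
\]
Intersecting over $i$, we obtain $\vol(P_k(C))\ge\vol(P_k(A))^{1-t}\vol(P_k(B))^t$. Take logarithms, divide by $k$, and apply Lemma~\ref{lem:copies}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proofmain}

We apply Lemma~\ref{lem:interp} to two translates of the $n$-fold epigraph. The interpolation \eqref{eq:Ci} then dilates and shifts each epigraph separately. The definitions of $\xi_i$ and $d_i$ are exactly what makes these motions vanish to first order in the partition function.

\textbf{Proof of Theorem~\ref{thm:main}:} In Steps 1--4 we prove (a) when $K=\R^d$ and every $f_i$ is Lipschitz. Appendix~\ref{appen:approx} removes both restrictions.

\underline{Step 1:} Translate so that $m=0$, and replace $f_i$ by $\hat f_i+d_i$. By Lemma~\ref{lem:shares}, this changes $V$ only by a constant, and now
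\begin{equation}\label{eq:normal}
f_i\ge0,\qquad\E\nabla f_i(X)=0,\qquad\E f_i(X)=\E\inner{X}{\nabla f_i(X)}=d_i .
\end{equation}
For $\beta\in(0,\infty)^n$, let $Z(\beta)=\int\exp(-\sum_i\beta_if_i)$. It is finite because $\sum_i\beta_if_i\ge(\min_i\beta_i)V$. With $\beta_i=1-\lambda_i$ and $\one=(1,\dots,1)$, the claim \eqref{eq:main} becomes
\begin{equation}\label{eq:goal}
\log Z(\beta)\le\log Z(\one)-\sum_id_i\log\beta_i .
\end{equation}

\underline{Step 2:} Let $Q_i=\{(x,s)\in\R^d\times\R^n:f_i(x)\le s_i\}$ and $Q=\bigcap_iQ_i$. The function $e^{-\inner{\beta}{s}}\one_Q$ has integral $Z(\beta)/\prod_i\beta_i$. Let $w'=(y,\sigma)$ be its barycenter. Let $w$ be the barycenter for $\beta=\one$. In that case $s_i-f_i(x)$ is an $\mathrm{Exp}(1)$ variable, so $w=(0,(d_i+1)_i)$. Both points are interior to $Q$.

Set $A_i=Q_i-w$ and $B_i=Q_i-w'$. Use the tilt $\theta=(0,\one)$ on $A$ and $\theta=(0,\beta)$ on $B$. Both densities have mean zero, and
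\begin{equation}\label{eq:zAB}
\log z_A=\log Z(\one)+\sum_i(d_i+1),\qquad
\log z_B=\log Z(\beta)+\sum_i(\beta_i\sigma_i-\log\beta_i).
\end{equation}

\underline{Step 3:} For $t\in[0,1]$, define
\[
\gamma_i=\beta_i^{-t}(1-t+t\beta_i),\qquad y_i=t\beta_i^{1-t}y,\qquad
c_i=\beta_i^{-t}\big((1-t)(d_i+1)+t\beta_i\sigma_i\big).
\]
Since $Q_i$ is convex, the set in \eqref{eq:Ci} is a translate of $\gamma_iQ_i$, namely
\[
C_i=\Big\{(x,s):\ s_i\ge\gamma_if_i\Big(\frac{x+y_i}{\gamma_i}\Big)-c_i\Big\}.
\]
Use the tilt $\theta=(0,\one)$ on $C$. Integrating out $s$ gives
\[
J(t):=\log z_C=\sum_ic_i+\log\int e^{-V_t},\qquad V_t(x)=\sum_i\gamma_if_i\Big(\frac{x+y_i}{\gamma_i}\Big).
\]
Because the $f_i$ are Lipschitz, $|V_t(x)-V(x)|\le Mt(1+\|x\|)$ for a constant $M$ independent of $t$ and $x$. As $e^{-V}$ decays exponentially, $J(t)$ is finite for small $t$, and we may differentiate under the integral at $t=0$. For almost every $x$,
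\[
\partial_tV_t(x)\big|_{t=0}=\sum_i\Big[\gamma_i'(0)\big(f_i(x)-\inner{x}{\nabla f_i(x)}\big)+\beta_i\inner{y}{\nabla f_i(x)}\Big].
\]
By \eqref{eq:normal}, this function has mean zero under $\nu$. Hence
\begin{equation}\label{eq:Jprime}
J'(0)=\sum_ic_i'(0)=\sum_i\big[\beta_i\sigma_i-(d_i+1)-(d_i+1)\log\beta_i\big].
\end{equation}

\underline{Step 4:} Lemma~\ref{lem:interp} gives $J(t)\ge(1-t)\log z_A+t\log z_B$ for small $t\ge0$, with equality at $t=0$. Therefore $J'(0)\ge\log z_B-\log z_A$. Substitute \eqref{eq:zAB} and \eqref{eq:Jprime}. The terms $\beta_i\sigma_i-(d_i+1)-\log\beta_i$ appear on both sides, and what remains is \eqref{eq:goal}.

\underline{Step 5:} Finally, (a) implies the other two parts. Let $U=\sum_ic_i\hat f_i(X)$ for a vector $c\in\R^n$, and let $v=\sum_ic_i^2d_i$. Then $\E U=0$, and (a) gives
\[
\log\E e^{\lambda U}\le\frac{v\lambda^2}{2(1-|\lambda|\,\|c\|_\infty)}\qquad\text{for }|\lambda|\,\|c\|_\infty<1 .
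\]
Expanding at $\lambda=0$ yields $\Var(U)\le v$, which is (b). The Chernoff bound for sub-gamma variables \cite[Section~2.4]{BLM} yields (c).
\QEDA

\section{Comparison of Log-Concave Distributions}\label{sec:compare}

Theorem~\ref{thm:main} controls the effect of reweighting the summands. If the two distributions have the same mean, no balancing is needed. Part (b) below does not mention a splitting at all.

\begin{theorem}\label{thm:compare}
Assume (A1)--(A2). Let $\mu\propto e^{-W}\one_K$ be a probability distribution with the same mean as $\nu$.
\begin{enumerate}[label=(\alph*)]
\item If $W-\sum_i\beta_if_i$ is affine for some $\beta_1,\dots,\beta_n>0$, then
\[
\KL(\nu\|\mu)\le\sum_id_i(\beta_i-1-\log\beta_i).
\]
\item If $W-\alpha V$ and $\beta V-W$ are convex on $K$ for some $0<\alpha<\beta$, then
\[
\KL(\nu\|\mu)\le d\,\max\{\alpha-1-\log\alpha,\ \beta-1-\log\beta\}.
\]
For $\alpha=1-\varepsilon$ and $\beta=1+\varepsilon$ with $\varepsilon\le1/2$, the right-hand side is at most $\varepsilon^2d$.
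\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Part a:} Let $U=\sum_i(1-\beta_i)\hat f_i$. By Theorem~\ref{thm:main}(a), $\mu'\propto e^U\nu$ is a probability distribution. The function $\log(\D\mu/\D\mu')$ is affine, so it has the same expectation under $\nu$ and under $\mu$. That expectation is $\KL(\mu\|\mu')\ge0$. Since $\E_\nu U=0$, we obtain
\[
\KL(\nu\|\mu)=\KL(\nu\|\mu')-\KL(\mu\|\mu')\le\log\E_\nu e^U\le\sum_id_i\Lambda(1-\beta_i).
\]
\underline{Part b:} The functions $g_1=(\beta V-W)/(\beta-\alpha)$ and $g_2=(W-\alpha V)/(\beta-\alpha)$ are convex. They satisfy $V=g_1+g_2$ and $W=\alpha g_1+\beta g_2$. Apply Part a to this splitting.
\end{proof}

The bound in (b) is attained by $V=\|x\|_1$ on $\R^d$ together with one of $W=\alpha V$ and $W=\beta V$.

As an application, we temper a likelihood $e^{-f}$ against an arbitrary log-concave prior $e^{-h}$. A fixed geometric schedule with ratio $1-\Theta(1/\sqrt d)$ keeps consecutive distributions close, provided that the path is corrected by linear tilts. For comparison, the explicit schedules in \cite[Section~5]{LCV} assume smoothness and depend on a condition number.

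\begin{corollary}\label{cor:temper}
Assume (A1)--(A2) with $V=f+h$. Let $\delta=1/(4\sqrt d)$, $\beta_j=(1-\delta)^j$ and $\theta_0=0$. For $j\ge0$, define
\[
\nu_j\propto\exp\big(-\beta_jf-h-\inner{\theta_j}{\cdot}\big)\one_K,\qquad
\theta_{j+1}=\theta_j+\delta\beta_j\E_{\nu_j}\nabla f .
\]
Then every $\nu_j$ is well defined, and $\mathcal R_2(\nu_{j+1}\|\nu_j)$ and $\mathcal R_2(\nu_j\|\nu_{j+1})$ are both at most $1/4$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) inductively to $\nu_j$, with $f_1=\beta_jf$ and $f_2=h+\inner{\theta_j}{\cdot}$. Then $\nu_{j+1}\propto e^{\delta\hat f_1}\nu_j$. With expectations under $\nu_j$, we have $1\le\E e^{\delta\hat f_1}<\infty$, and
\[
\mathcal R_2(\nu_{j+1}\|\nu_j)\le\log\E e^{2\delta\hat f_1}\le4\delta^2d,\qquad
\mathcal R_2(\nu_j\|\nu_{j+1})=\log\E e^{\delta\hat f_1}+\log\E e^{-\delta\hat f_1}\le2\delta^2d .\qedhere
\]
\end{proof}

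\section{Sampling on Multiple Liftings}\label{sec:sampling}

We return to composite sampling, under the following conditions:
\begin{itemize}
\item[(B1)] conditions (A1)--(A2) hold with $K=\R^d$;
\item[(B2)] the splitting is balanced, that is, $\xi_i=0$ for every $i$.
\end{itemize}
Condition (B2) is automatic when the $f_i$ are even. In general, it is achieved by subtracting $\inner{\xi_i}{\cdot}$ from $f_i$. Once $\xi_i$ is known, this preserves evaluation, subgradient and proximal oracles.

We write $F=(f_1,\dots,f_n)$, and $E$ denotes a vector of independent $\mathrm{Exp}(1)$ variables that is independent of $X$. Under (B1)--(B2), Theorem~\ref{thm:main}(b) reads
\begin{equation}\label{eq:covF}
\Cov(F(X))\preceq\diag(d_1,\dots,d_n).
\end{equation}

\subsection{Proximal sampler for the lifted distributions}

\begin{theorem}\label{thm:PI}
Assume (B1).
\begin{enumerate}[label=(\alph*)]
\item Let $V=f+h$, let $\xi=\E\nabla h(X)$, let $d_h\le d$ be the share of $h$, and set $\tau=\sqrt{\xi^\top\Sigma\xi}$. For all $a,b>0$, the double lifting \eqref{eq:double} satisfies
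\[
\frac{\max\{\tau-\sqrt{d_h},0\}^2}{a^2}\ \le\ \CPI(\tilde\pi)\ \le\ \psi_{d+2}\Big(\opnorm{\Sigma}+\frac{(\tau+\sqrt{d_h})^2+1}{a^2}+\frac{d+2}{b^2}\Big).
\]
\item Assume also (B2). For $a_1,\dots,a_n>0$, let $\pi\propto\exp(-\sum_ia_is_i)\one\{f_i(x)\le a_is_i\text{ for all }i\}$. Then
\[
\CPI(\pi)\le\psi_{d+n}\Big(\opnorm{\Sigma}+\max_i\frac{d_i+1}{a_i^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both liftings are log-concave. The operator norm of a covariance matrix is at most the sum of the operator norms of its diagonal blocks, so it suffices to bound these blocks.

For (a), $h$ differs from $\hat h+\inner{\xi}{\cdot}$ by a constant. Theorem~\ref{thm:main}(b) and the triangle inequality give $|\sqrt{\Var(h(X))}-\tau|\le\sqrt{d_h}$. Moreover, $\Var(S)=(\Var(h(X))+1)/a^2$, and $\Var(T)\le(d+2)/b^2$ by \eqref{eq:varentropy}. This gives the upper bound. The lower bound follows from $\CPI(\tilde\pi)\ge\Var(S)$.

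For (b), we have $S_i=(f_i(X)+E_i)/a_i$. Hence \eqref{eq:covF} gives $\Cov(S)\preceq\diag((d_i+1)/a_i^2)$.
\end{proof}

With step size $\eta$, the proximal sampler contracts the $\chi^2$ divergence by $(1+\eta/\CPI)^{-2}$ per iteration; see \cite{CCSW} and \cite[Theorem~3.1]{DL}. Thus the conclusion of \cite[Theorem~5.1]{DL} holds for all convex $f,h$ and all $a,b>0$ whenever $\tau=\mathcal O(\sqrt d)$. By the lower bound in (a), this condition on $\tau$ is also necessary if their Poincar\'e bound is to hold for all $a>0$, up to its logarithmic factor.

\subsection{Product slice sampler}

The same lifting can be sampled by alternating between its two blocks of coordinates.

\begin{algorithm}[H]
\caption{Product slice sampler for $\nu\propto\exp(-\sum_if_i)$}\label{alg:slice}
\begin{algorithmic}[1]
\State \textbf{Levels}: draw $e_1,\dots,e_n$ independently from $\mathrm{Exp}(1)$ and set $s_i=f_i(x_k)+e_i$;
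\State \textbf{Slice}: draw $x_{k+1}$ uniformly from $\{x:f_i(x)\le s_i\text{ for all }i\}$.
\end{algorithmic}
\end{algorithm}

This chain is reversible with respect to $\nu$ and has nonnegative spectrum. With $S=F(X)+E$, its Dirichlet form and spectral gap are
\[
\cE(\phi)=\E\,\Var(\phi(X)\mid S)=\inf_g\E\big(\phi(X)-g(S)\big)^2,\qquad
\gap=\inf_\phi\frac{\cE(\phi)}{\Var_\nu(\phi)} .
\]

\begin{theorem}\label{thm:slice}
Assume (B1)--(B2). For a universal constant $C$, Algorithm~\ref{alg:slice} satisfies both of the following bounds:
\begin{enumerate}[label=(\alph*)]
\item $\gap^{-1}\le C\psi_n\,(d+n)$;
\item $\gap^{-1}\le C\psi_{d+1}\,d^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\phi=f_1$ and $g(s)=s_1-1$ shows that $\gap^{-1}\ge\Var(f_1(X))$. For $f_1=\|x\|_1$ and $f_2=\dots=f_n=0$, this equals $d$. So (a) has the optimal order when $n=\mathcal O(d)$.

Without (B2), the gap can vanish as $n$ grows, even for a Gaussian location model. Let $d=1$, let half of the $f_i$ equal $(x+1)^2/2$, and let the others equal $(x-1)^2/2$. Then $\Var(X)=1/n$. The smallest levels in the two groups differ by $2X$ plus noise of variance $8/n^2$. Hence $\gap\le2/n$, while (b) gives a gap of order one after balancing.
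\end{remark}

\subsection{Proof of Theorem~\ref{thm:slice}}

For (a), we use that $S$ is log-concave with covariance controlled by \eqref{eq:covF}. The difficulty is the jump of the exponential density at zero. We smooth it at a scale adapted to each share and then argue by duality.

\textbf{Proof of Theorem~\ref{thm:slice}(a):} Let $k_i=d_i+1$, $N=\sum_ik_i=d+n$ and $\epsilon_i=k_i/N$. Fix a bounded measurable $\phi$ and a bounded continuous $g$, and write $\Delta(x,s)=\phi(x)-g(s)$. By density, it suffices to prove $\Var_\nu(\phi)\le C\psi_nN\,\E\Delta(X,S)^2$. Let $G$ be an independent standard Gaussian vector in $\R^n$. For $0<\delta\le1/2$, set $\cE_\delta=\E\Delta(X,S+\delta G)^2$. Then $\cE_\delta\to\E\Delta(X,S)^2$ as $\delta\to0$.

\underline{Step 1:} Let $\rho_0(r)=\exp(-\sum_ir_i)\one\{r\ge0\}$ be the density of $E$. With $q_i=e^{-r_i/\epsilon_i}$, define
\[
\rho_1(r)=\rho_0(r)\prod_i(1+\epsilon_i)(1-q_i).
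\]
This is the density of a vector $E'$ with independent coordinates. Each $E'_i$ is a sum of two independent exponential variables with rates $1$ and $1+1/\epsilon_i$, so $\Var(E'_i)\le5/4$. The function $\rho_1$ is Lipschitz on $\R^n$, and
\[
\epsilon_i(\rho_1+\partial_i\rho_1)=\rho_0\prod_j(1+\epsilon_j)\cdot q_i\prod_{j\ne i}(1-q_j)\ \ge0 .
\]
We have $\prod_j(1+\epsilon_j)\le e$. Also $\prod_j(1-q_j)+\sum_iq_i\prod_{j\ne i}(1-q_j)\le1$ for $r\ge0$, since this is the probability that at most one of $n$ independent events occurs. Let $\kappa$ be the density of $E'+\delta G$, and let $\kappa_i=\kappa+\partial_i\kappa$. Convolving with the Gaussian density, we find that $\kappa_i\ge0$ and
\begin{equation}\label{eq:dominate}
\E\int\Delta(X,s)^2\Big(\kappa+\sum_i\epsilon_i\kappa_i\Big)(s-F(X))\,\D s\ \le\ e\,\cE_\delta .
\end{equation}

\underline{Step 2:} Let $p(s)=\E\kappa(s-F(X))$ be the density of $S'=F(X)+E'+\delta G$. The pair $(X,F(X)+E')$ has density proportional to
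\[
\one\{s\ge F(x)\}\prod_ie^{-s_i}\big(1-e^{-(s_i-f_i(x))/\epsilon_i}\big).
\]
This is log-concave, because $r\mapsto\log(1-e^{-r})$ is concave and increasing. Hence $p$ is log-concave, smooth and positive. By \eqref{eq:covF}, $\Cov(S')\preceq2\,\diag(k_i)$. So the vector $(S'_i/\sqrt{k_i})_i$ has Poincar\'e constant at most $P=2\psi_n$.

For $u\in C_c^\infty(\R^n)$, put $W_i=k_i\partial_iu$ and $\mathcal Lu=p^{-1}\sum_i\partial_i(pW_i)$. This is the operator of (F3) in the coordinates $s_i/\sqrt{k_i}$. Let $\|\cdot\|_2$ be the norm of $L^2(p)$, and suppose $\|\mathcal Lu\|_2=1$. Then
\begin{equation}\label{eq:W}
\sum_i\|\partial_iW_i\|_2^2\le1,\qquad\sum_ik_i^{-1}\|W_i\|_2^2\le P .
\end{equation}
The first bound follows from (F3). For the second, the sum $I$ on its left satisfies $I=-\int u\,(\mathcal Lu)\,p\le\sqrt{\Var_p(u)}\le\sqrt{PI}$.

\underline{Step 3:} Let $Y=\sum_i(\partial_iW_i-W_i)$, and define
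\[
R(x,s)=\sum_i\partial_{s_i}\big[W_i(s)\kappa(s-F(x))\big]=\sum_iW_i(s)\kappa_i(s-F(x))+Y(s)\kappa(s-F(x)).
\]
Then $\int R(x,s)\D s=0$ for every $x$, and $\E R(X,s)=p(s)\mathcal Lu(s)$. Consequently,
\[
\int g\,(\mathcal Lu)\,p=-\E\int\Delta(X,s)R(X,s)\D s .
\]
The Cauchy--Schwarz inequality and \eqref{eq:dominate} give
\begin{equation}\label{eq:CS}
\Big(\int g\,(\mathcal Lu)\,p\Big)^2\le e\,\cE_\delta\Big(\sum_i\frac1{\epsilon_i}\int W_i^2(p+\partial_ip)+\|Y\|_2^2\Big).
\end{equation}
Integrating by parts, and using \eqref{eq:W} and $k_i\ge1$, we obtain
\[
\sum_i\frac1{\epsilon_i}\int W_i^2(p+\partial_ip)=N\sum_i\frac1{k_i}\int(W_i^2-2W_i\partial_iW_i)\,p\le N(P+2\sqrt P).
\]
Similarly, $\|Y\|_2\le\sqrt n+\sqrt{NP}$. Thus the last factor in \eqref{eq:CS} is at most $2N(1+\sqrt P)^2$. Taking the supremum over $u$ and using the density statement in (F3), we get
\[
\Var(g(S'))\le2eN(1+\sqrt P)^2\cE_\delta .
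\]
Finally, \eqref{eq:dominate} gives $\E\Delta(X,S')^2\le e\,\cE_\delta$. Hence $\Var_\nu(\phi)\le2\Var(g(S'))+2e\,\cE_\delta\le C\psi_nN\cE_\delta$. Letting $\delta\to0$ proves (a).
\QEDA

Part (b) is a conductance bound. It does not use Theorem~\ref{thm:main}. Balance implies that a small contraction toward the mean raises the summands very little in total, however many of them there are.

\textbf{Proof of Theorem~\ref{thm:slice}(b):} The gap and condition (B2) are invariant under affine changes of variables and under adding constants to the $f_i$. So we may assume that $\nu$ is isotropic and that \eqref{eq:normal} holds. Let $\epsilon=1/(2d)$, $\delta=\epsilon/10$ and $\sigma_i=4\epsilon d_i$, so that $\sum_i\sigma_i=2$.

\underline{Step 1:} Let $\|y\|\le1/10$. By convexity, $f_i\ge f_i(y)$ on a half-space containing $y$, which has measure at least $1/4$ by (F1). Since $f_i\ge0$ and $\E f_i(X)=d_i$, it follows that $f_i(y)\le4d_i$. If $\|x-x'\|\le\delta$, then $(1-\epsilon)x=(1-\epsilon)x'+\epsilon y$ for such a point $y$. Therefore
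\begin{equation}\label{eq:contract}
F((1-\epsilon)x)\le F(x')+\sigma\qquad\text{whenever }\|x-x'\|\le\delta .
\end{equation}

\underline{Step 2:} Fix a Borel set $A\subseteq\R^d$. Let $g(s)=\Pr(X\in A\mid S=s)\in[0,1]$, and define
\[
D(z)=\frac1Z\int_{s\ge F(z)}|g(s)-\one_A(z)|\,e^{-\sum_is_i}\D s,\qquad\Phi(x)=\E g(F(x)+\sigma+E).
\]
Then $\int D=\E|g(S)-\one_A(X)|=2\cE(\one_A)$. If $F(z)\le F(x')+\sigma$, then
\begin{equation}\label{eq:pointwise}
\nu(x')\,|\Phi(x')-\one_A(z)|\le\frac{e^2}Z\int_{s\ge F(x')+\sigma}|g(s)-\one_A(z)|\,e^{-\sum_is_i}\D s\le e^2D(z).
\end{equation}
Let $A'=\{\Phi>1/2\}$. Taking $z=x'$ in \eqref{eq:pointwise} and integrating gives $\nu(A\triangle A')\le4e^2\cE(\one_A)$.

\underline{Step 3:} Let $\pi_1$ have density $e^{-t}/Z$ on the epigraph $\Omega=\{(x,t):V(x)\le t\}$. Measure distances in the coordinates $(x,\delta t)$. By \eqref{eq:varentropy}, the covariance in these coordinates has norm at most $1+\delta^2(d+1)\le2$. Split $\Omega$ into two parts according to whether $x\in A'$. Let $\Gamma$ be the set of points of $\Omega$ at distance less than $\delta$ from both parts. Applying (F2) to the smaller part gives
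\begin{equation}\label{eq:layer}
\pi_1(\Gamma)\ge c\,\delta\,(2\psi_{d+1})^{-1/2}\min\{\nu(A'),1-\nu(A')\}.
\end{equation}
Let $(x,t)\in\Gamma$ and $z=(1-\epsilon)x$. There is a point $(x',t')\in\Omega$ with $\|x-x'\|<\delta$, $|t-t'|<1$ and $\one_{A'}(x')\ne\one_A(z)$. The last condition implies $|\Phi(x')-\one_A(z)|\ge1/2$. Since $V(x')\le t+1$, \eqref{eq:contract} and \eqref{eq:pointwise} give
\[
e^{-t}/Z\le e\,\nu(x')\le2e^3D(z).
\]
For fixed $x$, the integral of $e^{-t}/Z$ over all $t$ satisfying this inequality is $2e^3D(z)$. Since $(1-\epsilon)^{-d}\le2$, we obtain
\[
\pi_1(\Gamma)\le2e^3\int D((1-\epsilon)x)\,\D x\le8e^3\cE(\one_A).
\]
Combining this with \eqref{eq:layer} and Step 2 yields
\[
\min\{\nu(A),1-\nu(A)\}\le C'd\sqrt{\psi_{d+1}}\;\cE(\one_A)
\]
for a universal $C'$. Here $\cE(\one_A)$ is the stationary probability of a step from $A$ to its complement. Cheeger's inequality for reversible chains \cite{LS} now gives (b).
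\QEDA

\section{Conclusions}\label{sec:conclusion}

The optimal concentration of information splits among the convex summands of a potential. After its mean gradient is removed, each summand behaves no worse than a full potential in dimension $d_i$, and different summands behave no worse than independent ones. For lifted samplers, this identifies the imbalance of the splitting, rather than its Lipschitz constants, as what limits the Poincar\'e bound.

Two questions remain. First, we do not know whether the balanced product slice sampler has relaxation time $\mathcal O(d)$ for every $n$. Theorem~\ref{thm:slice} leaves a range between $d$ and $d^2$ when $n\gg d$. Second, our sampling results take the vectors $\xi_i$, and the tilts in Corollary~\ref{cor:temper}, as given. We have not analyzed the cost of learning them while sampling.

\appendix

\section{Supporting Proofs for Section~\ref{sec:main}}\label{appen}

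\subsection{Proof of Lemma~\ref{lem:shares}}\label{appen:shares}

Translate so that $m=0$, which lies in $K$. Choose $v_i\in\partial f_i(0)$, and set
\[
\tilde f_i(x)=f_i(x)-f_i(0)-\inner{v_i}{x},\qquad u_i(x)=\inner{x}{\nabla\tilde f_i(x)} .
\]
By convexity, $0\le\tilde f_i\le u_i$.

For $t\in(0,1)$ we have $tK\subseteq K$, so
\[
\E e^{V(X)-V(tX)}=Z^{-1}t^{-d}\int_{tK}e^{-V}\le t^{-d}.
\]
Jensen's inequality gives $\E[V(X)-V(tX)]\le-d\log t$. The quotient $(V(x)-V(tx))/(1-t)$ is at least $\inner{\sum_iv_i}{x}$, and it increases to $\inner{x}{\nabla V(x)}$ almost everywhere as $t\uparrow1$. By monotone convergence and $\E X=0$,
\[
\sum_i\E u_i(X)=\E\inner{X}{\nabla V(X)}\le d .
\]
Hence $f_i(X)$ and $\inner{X}{\nabla f_i(X)}$ are integrable, $d_i=\E u_i(X)\ge0$, and $\sum_id_i\le d$.

Choose $r>0$ such that $K$ contains the closed ball of radius $r$ about $0$. For $\|y\|\le r$, convexity gives $\tilde f_i(y)\ge\inner{\nabla\tilde f_i(x)}{y}-u_i(x)$. Therefore $r\|\nabla\tilde f_i(x)\|\le u_i(x)+\max_{\|y\|\le r}\tilde f_i(y)$, and $\nabla f_i(X)$ is integrable.

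For $y\in K$, take expectations in $f_i(y)\ge f_i(X)+\inner{\nabla f_i(X)}{y-X}$. This gives $\hat f_i(y)\ge-d_i$.

Finally, let $K=\R^d$. The function $e^{-V}$ and the vector field $xe^{-V}$ are locally Lipschitz and integrable. We have shown that the gradient of the first and the divergence of the second are integrable. By a cutoff argument, both integrate to zero. These two identities read $\sum_i\xi_i=0$ and $\sum_id_i=d$.
\QEDA

\subsection{Theorem~\ref{thm:main}(a) for general summands}\label{appen:approx}

Suppose \eqref{eq:main} holds for a sequence of distributions $\nu_j$ whose summands $f_1,\dots,f_n$ do not depend on $j$. Suppose also that the densities converge almost everywhere to that of $\nu$, and that the expectations under $\nu_j$ of
\begin{equation}\label{eq:moments}
X,\qquad f_i(X),\qquad\nabla f_i(X),\qquad\inner{X}{\nabla f_i(X)}
\end{equation}
converge to those under $\nu$. Then the shares converge and the functions $\hat f_i$ converge pointwise. By Fatou's lemma, \eqref{eq:main} holds for $\nu$. We use this observation twice.

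\underline{Step 1:} Suppose $K$ is bounded and each $f_i$ is $L$-Lipschitz on $K$. Extend $f_i$ to a convex $L$-Lipschitz function on $\R^d$ by $x\mapsto\inf_{y\in K}\{f_i(y)+L\|x-y\|\}$. For $j\ge nL+1$, add the summand $f_0=j\,\mathrm{dist}(\cdot,K)$ and give it the parameter $\lambda_0=0$. The case proved in Subsection~\ref{subsec:proofmain} gives \eqref{eq:main} for $\nu_j\propto e^{-V-f_0}$, and $f_0$ contributes to neither side. As $j\to\infty$, the functions $e^{-V-f_0}$ converge almost everywhere to $e^{-V}\one_K$, and they are bounded by a fixed multiple of $e^{-\|x\|}$. The functions in \eqref{eq:moments} grow at most linearly, so their expectations converge.

\underline{Step 2:} In general, exhaust $K$ by an increasing sequence of bounded open convex sets $K_j$ whose closures lie in $K$. Each $f_i$ is Lipschitz on $K_j$, so Step 1 applies to $\nu_j\propto e^{-V}\one_{K_j}$. By Lemma~\ref{lem:shares}, the functions in \eqref{eq:moments} are $\nu$-integrable, and their expectations converge by dominated convergence. Hence \eqref{eq:main} holds under (A1)--(A2).
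\QEDA

\end{document}
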